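# THE NUMBER OF STEPS IN POLYHEDRAL ANNEXATION

Claude

*Autonomous unpublished manuscript*

Glover showed that the valid inequalities of a mixed integer or combinatorial program can be generated by repeatedly annexing one polyhedron to another. We ask how many annexations are needed when polyhedra may be reused and may have any number of half spaces. Suppose that each discrete variable ranges over a finite set, that no variables are added, and that one starts from $m$ linear constraints and the $N$ strips between consecutive admissible values. Then $m+2^{O(\sqrt N)}$ annexations always suffice, and $m+O(N^5)$ suffice if the values are consecutive integers. Our main result is that the first bound is nearly best possible. A facet of a problem with one knapsack constraint, irregularly spaced values and data of polynomial length can require $2^{\sqrt N/(\log N)^{O(1)}}$ annexations. This lower bound holds even if arbitrary open convex sets replace the polyhedra.

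## 1. Introduction

Polyhedral annexation [12] combines two polyhedra without feasible interior points into a third. Theorem 4.2 of [12] asserts that every valid inequality is reached by repeating this operation, starting from the "building blocks" that define feasibility. Its proof distributes all the blocks over one another, so that $N$ strips give rise to $2^N$ terms. This paper determines how far the number of annexations in that theorem can be reduced.

The answer depends on the spacing of the admissible values. For 0–1 variables, linearly many annexations suffice. For bounded integer variables we show that polynomially many suffice and that quadratically many can be necessary. For variables restricted to arbitrary finite sets, the worst case is

$$2^{N^{1/2+o(1)}},$$

apart from one step for each linear constraint. The lower bound is attained by a single knapsack constraint with unit coefficients.

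The same results locate the point at which annexation ceases to be much shorter than enumeration. Let there be $n$ variables with at most $q\ge n$ values each. If $q=n^{1+o(1)}$, then $m+q^{o(n)}$ annexations suffice. If $q\ge n^{1+\eta}$ for a fixed $\eta>0$, then $q^{\Omega(n)}$ can be necessary.

Two limitations should be kept in mind. First, one annexation may rotate exponentially many hyperplanes, so the upper bounds do not give fast algorithms. This feature only strengthens the lower bounds. Second, the lower bounds refer to the given variables and building blocks. Our main example becomes easy if a 0–1 variable is introduced for each admissible value.

## 2. Formulation

A polyhedron (P) is specified by a finite nonempty set $P$ of affine functions, and consists of the points at which all of them are nonnegative. As in [12], its interior $\operatorname{int}P$ is the set on which all of them are positive.

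To *annex* (Q) to (P), choose a *pivot* $u\in P$ and numbers $\lambda_v,\mu_v\ge0$ for $v\in Q$, and form

$$R=(P-\{u\})\cup\{\lambda_vu+\mu_vv:\ v\in Q\}.$$

This is the operation of [12, Theorem 4.1]. Directly from the definition,

$$\operatorname{int}R\cap\{u>0\}\subseteq\operatorname{int}P,\qquad \operatorname{int}R\cap\{u\le0\}\subseteq\operatorname{int}Q. \tag{1}$$

A *derivation* of $v_0\le0$ is a sequence of polyhedra ending with $\{v_0\}$, each of which is a building block or results from two earlier members by annexation. Its *length* is the number of annexations.

Except in Theorem 5.9, the feasible set is

$$F=\{x\in L:\ x_i\in A_i,\ i=1,\dots,n\},\qquad L=\{x:\ w_j(x)\le0,\ j=1,\dots,m\}. \tag{2}$$

Here $n\ge1$, the $w_j$ are affine, and each $A_i$ is a finite set of at least two real numbers. Any further components of $x$ are continuous. The constraints defining $L$ include the bounds $\min A_i\le x_i\le\max A_i$.

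The building blocks are the half spaces $\{w_j\}$ and the *strips* $\{x_i-a,\ a'-x_i\}$, where $a<a'$ are consecutive members of $A_i$. The number of strips is

$$N=\sum_i(|A_i|-1).$$

When each $A_i$ consists of consecutive integers, this is Glover's system for the mixed integer problem.

An inequality $v_0\le0$ is *valid* if it holds on $F$. If $F$ is empty we consider only $v_0=1$. We write $K=\{x\in L:\ v_0(x)>0\}$ for the set to be cut off.

## 3. Convexification and proof length

Balas [2] proved that a facial disjunctive program, such as a mixed 0–1 program, can be convexified by treating each disjunction once. This fails for general integer variables. Conditions for its success were studied by Balas, Tama and Tind [3]. For bounded integer variables, Owen and Mehrotra [17] obtained convergence in the limit by repeated convexification, and Chen, Küçükyavuz and Sen [5] obtained finite procedures based on trees, which may be exponentially large.

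Annexation is also a close relative of resolution over linear inequalities, due to Krajíček [16] and studied by Hirsch and Kojevnikov [14]. Superpolynomial lower bounds for cutting plane and branching proofs were given by Dash [8], Dadush and Tiwari [7], and Gläser and Pfetsch [11]. Their examples are 0–1 or mixed 0–1 problems, which have annexation derivations of linear length. Hirsch and Sluch [15, Theorem 5.7] prove an exponential lower bound for Krajíček's system, allowing reuse and any number of inequalities per line. Their argument depends on omitting the upper bounds on the variables. Our main example is bounded, and its lower bound applies to all convex sets.

We borrow several ideas. Section 4 combines Balas's sweep with induction on partial sums, as in [14], and with peeling by the levels of a convex function. Dillon and Varadarajan [10] used such peeling to count the convex layers of the integer grid.

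Section 5 follows the bottleneck method of Haken [13], with an expanding graph and an intermediate step of the proof as in [4, 19]. Its value sets have digits on widely separated scales. De Carufel et al. [9] used such sets to construct Cartesian products with few points in convex position, in fixed dimension. We need an estimate for a hyperplane section of a product whose dimension is almost as large as its factors. This is Theorem 5.4.

## 4. Short derivations

A *region* is the solution set of finitely many strict and weak linear inequalities. A polyhedron (P) *covers* a set $S$ if $S\subseteq\operatorname{int}P$. We call $S$ *covered* if a block or a previously derived polyhedron covers it. In particular, the empty set is always covered.

We use Motzkin's transposition theorem [18, Chapter 7] in the following form. If an affine system $f_l\le0$, $s_h>0$ has no solution, then there is an identity

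$$\sum_l\alpha_lf_l=\sum_h\beta_hs_h+\gamma$$

with nonnegative coefficients and $(\beta,\gamma)\ne0$.

**Lemma 4.1.** *Let $S$ be a region.*

*(a) Let $a<a'$ be consecutive in $A_i$. If $S\cap\{x_i\le a\}$ and $S\cap\{x_i\ge a'\}$ are covered, then two further annexations cover $S$.*

*(b) If $S\subseteq L$ and $S\cap\{x_i=a\}$ is covered for every $a\in A_i$, then $2(|A_i|-1)$ further annexations cover $S$.*

**Proof.** Suppose (Q) covers $S\cap\{u\le0\}$, and let $v\in Q$. The inequalities of $S$ are inconsistent with $u\le0$, $v\le0$. The transposition theorem therefore gives $\lambda_v,\mu_v\ge0$ such that $\lambda_vu+\mu_vv$ is positive on $S$.

For (a), use these multipliers to annex the cover of the first piece to the strip, with pivot $x_i-a$. The result consists of $a'-x_i$ and functions positive on $S$. Annex the cover of the second piece to this result, with pivot $a'-x_i$. Now every function is positive on $S$.

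For (b), apply (a) to $S\cap\{x_i\le a'\}$ as $a'$ increases through $A_i$. ∎

**Lemma 4.2.** *If $v_0\le0$ is valid and $K$ is covered, then $m$ further annexations yield $\{v_0\}$.*

**Proof.** Let (Q) cover $K$ and let $v\in Q$. We claim that $v_0$ belongs to the cone generated by $v,w_1,\dots,w_m$. This cone contains $-1$, since the two bounds on $x_1$ add up to a negative constant. By the transposition theorem it also contains some $\beta v_0+\gamma$, with $\beta,\gamma\ge0$ not both zero. If $\beta>0$ the claim follows.

If $\beta=0$ the cone contains all constants, which settles the case $F=\emptyset$. Suppose $F\ne\emptyset$. A recession direction of $L$ leaves $x_1,\dots,x_n$ unchanged, so it leads from feasible points to feasible points and cannot increase $v_0$. Thus $v_0$ is bounded above on $L$. By duality it is a nonnegative combination of the $w_j$ plus a constant, and the claim follows again.

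Now annex the current polyhedron to $\{w_j\}$, for $j=1,\dots,m$ in turn. Before step $j$, each current function $v$ has a representation $v_0=\mu v+\sum_{l\ge j}\alpha_lw_l$ with nonnegative coefficients. Replace $v$ by $\mu v+\alpha_jw_j$. After step $m$, every function equals $v_0$. ∎

The two lemmas turn complete enumeration into a derivation of length at most $m+2\prod_i|A_i|$. To do better, we treat many points at once.

Call $\varphi=\varphi_1(x_1)+\dots+\varphi_n(x_n)$ a *potential* if each $\varphi_i$ is continuous on $[\min A_i,\max A_i]$, is affine between consecutive members of $A_i$, and has strictly increasing slopes on these intervals.

**Theorem 4.3.** *If some potential takes $\tau$ distinct values on $A_1\times\dots\times A_n$, then every valid inequality for (2) has a derivation of length at most $m+4N\tau^2$.*

**Proof.** We cover $K\cap\{\varphi\le t\}$ for each of the $\tau$ values $t$, in increasing order. For the largest value this set is $K$, and Lemma 4.2 applies. Each value requires two stages.

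*First stage: covering $K\cap\{\varphi<t\}$.* For $0\le i\le n$, let $s$ range over the sums $\varphi_1(a_1)+\dots+\varphi_i(a_i)$ with $a_l\in A_l$. There are at most $\tau$ such sums for each $i$. Define the regions

$$S_{i,s}=\Big\{x\in K:\ \sum_{l\le i}\varphi_l(x_l)\le s,\quad \sum_{l>i}\varphi_l(x_l)<t-s\Big\}.$$

The region $S_{n,s}$ is empty if $s\ge t$, and has already been covered if $s<t$. Moreover,

$$S_{i-1,s}\cap\{x_i=a\}\subseteq S_{i,\,s+\varphi_i(a)}\qquad(a\in A_i).$$

Applying Lemma 4.1(b) for $i=n,\dots,1$, we cover $S_{0,0}=K\cap\{\varphi<t\}$ with at most $2N\tau$ annexations.

*Second stage: covering $K\cap\{\varphi\le t\}$.* Put

$$L_0=L\cap\{\varphi\le t\},\qquad L_i=\operatorname{conv}\{x\in L_{i-1}:\ x_i\in A_i\}.$$

Since $x_i$ is bounded, the nonempty slices $L_{i-1}\cap\{x_i=a\}$ have a common recession cone. Hence each $L_i$ is a closed polyhedron contained in $L_{i-1}$.

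We claim that any $x\in L_i$ with $\varphi(x)=t$ is a convex combination of points of $L_0$ whose first $i$ components are admissible. This is trivial for $i=0$. For $i\ge1$, write $x$ as a combination, with positive weights, of points $x'\in L_{i-1}$ having $x'_i\in A_i$. Convexity forces $\varphi(x')=t$.

By induction, each $x'$ is a combination, with positive weights, of points $x''\in L_0$ whose first $i-1$ components are admissible. Jensen's inequality for this combination is an equality for $\varphi$, and hence for each summand of $\varphi$. Since $x'_i$ is an endpoint or a strict breakpoint of $\varphi_i$, every $x''$ has $x''_i=x'_i$. This proves the claim.

A point of $L_n$ with $\varphi=t$ thus belongs to $\operatorname{conv}F$, and so lies outside $K$. Consequently $K\cap L_n$ was covered in the first stage. Every admissible slice $K\cap L_{i-1}\cap\{x_i=a\}$ lies in $K\cap L_i$. Applying Lemma 4.1(b) for $i=n,\dots,1$, we cover $K\cap L_0$ with $2N$ annexations.

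The total length is at most $m+\tau(2N\tau+2N)\le m+4N\tau^2$. ∎

For 0–1 variables we may take $\varphi=0$. The resulting bound $m+4N$ is sequential convexification expressed by annexation. Other potentials give the following bounds.

**Corollary 4.4.** *Every valid inequality for (2) has a derivation of length at most*

*(a) $m+4N(N^2+1)^2$, if each $A_i$ consists of consecutive integers;*

*(b) $m+4N\binom{n+q-1}{n}^2$, if each $|A_i|\le q$;*

*(c) $m+2^{O(\sqrt N)}$, in all cases.*

**Proof.** Give the members of $A_i$ the ranks $0,1,\dots,|A_i|-1$ in increasing order. For (a), let $\varphi_i$ equal $j^2$ at the member of rank $j$. On the product, $\varphi$ then takes integer values between $0$ and $N^2$.

For (b) and (c), let $\varphi_i$ equal $B^j-1$ at the member of rank $j$. If $B$ is large enough, the slopes increase strictly for every $i$. The value of $\varphi$ at a point of the product depends only on the multiset of its $n$ ranks, which gives (b).

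The nonzero ranks form a partition of an integer at most $N$. The partition function satisfies $p(N)<\exp(\pi\sqrt{2N/3})$ [1, Chapter 14]. Hence $\tau\le(N+1)\exp(\pi\sqrt{2N/3})$, which gives (c). ∎

## 5. Long derivations

We now show that the square root in Corollary 4.4(c) cannot be replaced by a smaller power. We construct many feasible points on one hyperplane. Each of them must lie in a particular way on the boundary of some derived polyhedron, and a single convex set can serve only a small fraction of them.

### 5.1. The example

Fix integers

$$D\ge100,\qquad k\ge1,\qquad r\ge3600D^2,$$

and put $n=600D^2k$. We make no attempt to optimize constants. The estimate $\binom ab\le(3a/b)^b$ is used throughout.

**Lemma 5.1.** *There is a directed graph on $V=\{1,\dots,n\}$, with loops and parallel arcs allowed and all indegrees and outdegrees equal to $D$, such that:*

*(a) if $|U|\le n/2$, at least $2D|U|/5$ arcs have exactly one end in $U$;*

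*(b) if $|U|\le60k$, fewer than $120k$ arcs have both ends in $U$.*

**Proof.** Take $D$ independent uniformly random permutations $\pi_l$ of $V$, with an arc from $i$ to $\pi_l(i)$ for each pair $(i,l)$. Any $j$ specified arcs all have their heads in a given set of size $u$ with probability at most $(u/n)^j$.

As many arcs enter a set as leave it. Thus if (a) fails for a set $U$ of size $u$, fewer than a fifth of the $Du$ arcs with tails in $U$ leave $U$. By the entropy bound, there are at most $2^{0.73Du}$ choices for the leaving arcs. The probability of failure for $U$ is therefore at most

$$2^{0.73Du}(u/n)^{0.8Du}\le(u/n)^{0.07Du}\le(u/n)^{7u}.$$

There are at most $(n/u)^{3u}$ sets of size $u$. Hence (a) fails with probability at most $\sum_{u\ge1}16^{-u}=1/15$.

For (b) it suffices to consider sets of size $u=60k$. The probability of failure is at most

$$\binom nu\binom{Du}{2u}(u/n)^{2u}\le\Big(\frac{27D^2u}{4n}\Big)^u=(27/40)^u<1/2.$$

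So some graph has both properties. ∎

Fix such a graph, with arc set $E$. A *star system* consists of a set $I$ of $k$ vertices and pairwise disjoint sets $E_i$, $i\in I$, where every arc of $E_i$ is incident with $i$.

We next assign exponents to the arcs so that shifting the stars independently can create only a few coincidences.

**Lemma 5.2.** *Let $W=2\cdot4^Dn^3$. There are distinct integers $b_e\in\{1,\dots,W\}$, $e\in E$, with the following property. For every star system and every $\gamma\in\mathbb Z^I$, the numbers*

$$\ell_e=\gamma_i+b_e\qquad(i\in I,\ e\in E_i) \tag{3}$$

*take at least $\sum_i|E_i|-3k$ distinct values.*

**Proof.** Choose the $b_e$ independently and uniformly. There are at most $(4^Dn)^k$ star systems.

A gap larger than $W$ between consecutive values of $\gamma$ can be reduced to $W$ without changing the coincidences in (3). After a common translation, it is therefore enough to consider at most $(kW)^k$ vectors $\gamma$.

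Fix a star system and $\gamma$, and reveal its at most $2Dk$ exponents in order. Given the earlier ones, each produces a repeated value with probability at most $2Dk/W$. The probability of at least $3k$ repetitions is at most $4^{Dk}(2Dk/W)^{3k}$.

Since $k(2Dk)^3\le n^4$, the total probability of failure is at most $(16^Dn^5/W^2)^k\le1/4$. Two exponents coincide with probability at most $(Dn)^2/(2W)<1/2$. ∎

Fix these exponents. Put $M=10r^2$ and $Y=\{0,\dots,r-1\}^E$. For $y\in Y$, define $z(y)\in\mathbb Z^n$ by

$$z_i(y)=\sum_{e\text{ with tail }i}M^{b_e}y_e-\sum_{e\text{ with head }i}M^{b_e}y_e,$$

and let $A_i=\{z_i(y):y\in Y\}$. Our example is

$$x_1+\dots+x_n\le1,\qquad x_i\in A_i\quad(i=1,\dots,n), \tag{4}$$

together with the bounds on the variables. It has $m=2n+1$ and $2\le|A_i|\le r^{2D}$. Each number in it has $O(4^Dn^3\log r)$ binary digits.

All admissible values are even, so the inequality

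$$x_1+\dots+x_n\le0 \tag{5}$$

is valid. Every $z(y)$ is feasible and satisfies (5) with equality. The graph is connected by Lemma 5.1(a), so these points span the hyperplane affinely. Also, every $A_i$ contains $0$ and some $A_i$ has a negative member, so some feasible point satisfies (5) strictly. Thus (5) defines a facet of $\operatorname{conv}F$.

### 5.2. Maximizers of linear functions

A *signed sequence* of length $p$ is a list of distinct arcs $e_1,\dots,e_p$ with signs $\sigma_1,\dots,\sigma_p$. A vector $h\in\mathbb R^E$ is *steep* along it if $\sigma_jh_{e_j}>0$ for all $j$ and $|h_{e_j}|\ge r|h_{e_{j+1}}|$ for $j<p$.

**Lemma 5.3.** *Fix $X\subseteq Y$ and a signed sequence of length $p$. At most $r^{-p}|Y|$ points of $X$ maximize $h\cdot y$ over $X$ for some $h$ that is steep along this sequence.*

**Proof.** Suppose two distinct such points $y,y'$ agree outside the sequence. Let $e_j$ be the first arc at which they differ, and name them so that $\sigma_j(y'_{e_j}-y_{e_j})\ge1$. For every steep $h$,

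$$h\cdot(y'-y)\ge|h_{e_j}|-(r-1)\sum_{l>j}|h_{e_l}|>0.$$

Then $y$ maximizes no steep vector, a contradiction. Each of the points is therefore determined by its components outside the sequence. ∎

Call $g\in\mathbb R^n$ *spread* if no value is taken by more than $2n/3$ of its components. Put

$$\rho=\Big(\frac{1800D^2}{r}\Big)^{2Dk}+\Big(\frac{n}{r^{2D-184}}\Big)^k. \tag{6}$$

**Theorem 5.4.** *For every $X\subseteq Y$, at most $\rho|Y|$ points of $X$ maximize $g\cdot z(y)$ over $X$ for some spread vector $g$.*

**Proof.** For an arc $e$ from $i$ to $j$, put $\Delta_e=g_i-g_j$ and $h_e=M^{b_e}\Delta_e$. Then $g\cdot z(y)=h\cdot y$.

To each spread $g$ we shall assign a signed sequence along which $h$ is steep. By Lemma 5.3, it suffices to show that the sum of $r^{-\text{length}}$ over all sequences that arise is at most $\rho$.

Adding a constant to the components of $g$, or multiplying $g$ by a positive number, changes neither the maximizers nor steepness. Subtract a median, so that at most $n/2$ components are positive and at most $n/2$ are negative. Since $g$ is spread, at least $n/3\ge4k$ components are nonzero.

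Let $S$ consist of $4k$ vertices with the largest values of $|g_i|$. Scale $g$ so that $|g_i|\ge1$ on $S$ and $|g_i|\le1$ elsewhere. Let

$$T=\{i:\ |g_i|>1/2\}\supseteq S.$$

*Case 1: $|T|>60k$.* More than $30k$ components indexed by $T$ have the same sign $\sigma$. For $0<\theta<1/2$, the set $U_\theta=\{i:\sigma g_i>\theta\}$ has between $30k$ and $n/2$ members. By Lemma 5.1(a), at least $12Dk$ arcs have exactly one end in $U_\theta$. At most $8Dk$ arcs meet $S$, so at least $4Dk$ of these arcs avoid $S$. Integrating over $\theta$ gives

$$\sum_{e\text{ avoiding }S}\min\{|\Delta_e|,1/2\}\ge2Dk.$$

There are $Dn$ arcs in all, so those with $|\Delta_e|<k/n$ contribute at most $Dk$. Hence at least $2Dk$ arcs avoid $S$ and satisfy

$$\frac1{600D^2}\le|\Delta_e|\le2.$$

Take exactly $2Dk$ of them, order them by decreasing $b_e$, and give them the signs of $\Delta_e$. The exponents are distinct and $M/(1200D^2)\ge r$, so $h$ is steep along this sequence. The number of possible sequences is at most

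$$\binom{Dn}{2Dk}2^{2Dk}\le(1800D^2)^{2Dk}.$$

Their contribution is at most the first term of (6).

*Case 2: $|T|\le60k$.* For $i\in S$, let $E_i$ be the set of arcs joining $i$, in either direction, to a vertex outside $T$. These sets are disjoint. By Lemma 5.1(b),

$$\sum_{i\in S}(2D-|E_i|)<240k.$$

Thus at least $2k$ vertices of $S$ have $|E_i|\ge2D-120$.

For these vertices write $|g_i|=M^{\gamma_i+\theta_i}$, with $\gamma_i$ an integer and $0\le\theta_i<1$. Choose a set $I$ of $k$ of them whose $\theta_i$ lie in the same half of $[0,1)$. We now have a star system. Call the number $\ell_e$ in (3) the *level* of $e$.

For $e\in E_i$, the component of $g$ at the other end of $e$ has absolute value at most $|g_i|/2$. Hence the sign of $h_e$ is determined by the sign of $g_i$ and the direction of $e$, and

$$\tfrac12M^{\ell_e+\theta_i}\le|h_e|\le\tfrac32M^{\ell_e+\theta_i}.$$

If $\ell_e>\ell_f$, it follows that $|h_e|/|h_f|\ge\sqrt M/3>r$.

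Select from each level the first arc in a fixed enumeration of $E$. List the selected arcs by decreasing level, with the signs of $h_e$. Then $h$ is steep along this sequence. By Lemma 5.2, its length is at least $(2D-123)k$.

The sequence is determined by the star system, the signs of the $g_i$ for $i\in I$, and the order of the levels, including ties. We claim that a fixed star system admits at most $(9D^2k)^k$ such orders.

An order is expressed by constraints $\ell_e\ge\ell_f+c$ on the integer vector $\gamma$, where $c\in\{0,1\}$. Choose a nonnegative integer solution with the smallest sum. Say that $i$ *leans on* $j$ if one of the constraints with $e\in E_i$ and $f\in E_j$ is tight.

From every $i$, a chain of such relations leads to a vertex $j$ with $\gamma_j=0$. Otherwise we could lower $\gamma$ by one on all vertices reachable from $i$, including $i$ itself, and preserve every constraint.

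For each $i$, record either that $\gamma_i=0$, or the triple $(e,f,c)$ beginning a shortest such chain. These records determine the chosen solution, and hence the order. There are at most $1+2D\cdot2Dk\cdot2\le9D^2k$ possible records for each $i$. This proves the claim.

Each $E_i$ omits at most $120$ of the arcs incident with $i$, so it can be chosen in at most $(2D+1)^{120}$ ways. The number of sequences in Case 2 is therefore at most

$$\binom nk(2D+1)^{120k}\,2^k\,(9D^2k)^k\le\big(54nD^2(2D+1)^{120}\big)^k\le(nr^{61})^k.$$

Here we used $54D^2\le r$ and $(2D+1)^2\le r$. Multiplying by $r^{-(2D-123)k}$ gives the second term of (6). ∎

The count in Case 2 is the source of the square root. Describing a star costs a factor of about $n$, while the star determines nearly all the digits of one variable. There is a net saving as soon as a variable has slightly more than $n$ values, and then $N$ is about $n^2$.

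### 5.3. Counting annexations

By (1), the interior of the result of an annexation lies in the union of the two interiors from which it came. We need no other property of the operation.

**Theorem 5.5.** *Consider a finite sequence of open convex sets in $\mathbb R^n$. Suppose that each is contained either in the interior of a building block of (4) or in the union of two earlier sets, and that the last contains $\{x:\sum_ix_i>0\}$. Then at least $1/\rho$ of the sets are not contained in the interior of any block. In particular, every derivation of (5) has length at least $1/\rho$.*

**Proof.** Let $\mathbf 1_j$ be the $j$th unit vector. For a convex set $C$ and $y\in Y$, put

$$J(C,y)=\{j:\ z(y)+\delta\mathbf 1_j\in C\text{ for all sufficiently small }\delta>0\}.$$

If $j\notin J(C,y)$, convexity implies that $z(y)+\delta\mathbf 1_j\notin C$ for all sufficiently small $\delta>0$. Consequently

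$$C\subseteq C'\cup C''\quad\text{implies}\quad J(C,y)\subseteq J(C',y)\cup J(C'',y).$$

If $C$ lies in the interior of a strip or bound block for $x_i$, then $J(C,y)\subseteq\{i\}$, because moving in any other coordinate leaves $x_i$ admissible. If $C$ lies in $\{\sum_ix_i>1\}$, then $J(C,y)$ is empty. For the last set, $J(C,y)=V$.

Assign $y$ to the first set $C$ with $|J(C,y)|>n/3$. This set is not contained in the interior of a block, so it lies in the union of two earlier sets. Writing $J=J(C,y)$, we obtain

$$n/3<|J|\le2n/3. \tag{7}$$

In particular, $z=z(y)$ belongs to the closure of $C$. We show that it maximizes a spread vector over this closure.

For each $j\notin J$, a short open segment issuing from $z$ in direction $\mathbf 1_j$ is disjoint from $C$. Separate it from the open convex set $C$. The separating hyperplane passes through $z$, which lies in the closure of both sets. We obtain a vector $g^j$ such that

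$$g^j\cdot x<g^j\cdot z\quad(x\in C),\qquad g^j_j\ge0.$$

The first inequality gives $g^j_i<0$ for all $i\in J$.

Put $g=\sum_{j\notin J}\alpha_jg^j$. For each $i\in J$ and $j\notin J$, the difference $g_j-g_i$ is a nonzero linear form in $\alpha$. Choose positive $\alpha_j$ so that none of these finitely many forms vanishes. Then no value of $g$ occurs both inside and outside $J$, and (7) shows that $g$ is spread. Moreover, $z$ maximizes $g\cdot x$ over the closure of $C$.

Apply Theorem 5.4 to $X=\{y\in Y:\ z(y)\in\operatorname{cl}C\}$. It shows that at most $\rho|Y|$ points are assigned to $C$. Every point of $Y$ is assigned to some set, so at least $1/\rho$ sets are used. ∎

Our main result follows by choosing the parameters.

**Corollary 5.6.** *For every sufficiently large $N$ there is a problem (4), with at most $N$ strips and integer data of length polynomial in $N$, for which every derivation of the facet (5) has length at least*

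$$2^{\sqrt N/(\ln N)^{400}}.$$

**Proof.** Take $r=3600D^2$, with $D$ the largest integer such that $r^{4D}\le N$. For large $N$ we have $D\ge100$. Put

$$q=r^{2D},\qquad k=\Big\lfloor\frac{q}{1200D^2r^{184}}\Big\rfloor.$$

Then $k\ge1$ and $n\le r^{2D-184}/2$. The number of strips is at most $nq\le q^2\le N$. Since $4^D$, $n$ and $r$ are at most $N$, the data have polynomial length. By (6),

$$\rho\le2^{-2Dk}+2^{-k}\le2^{1-k}.$$

The maximality of $D$ gives

$$\sqrt N<qr^2(1+1/D)^{4D+4}\le qr^3.$$

Thus $k\ge q/r^{185}\ge\sqrt N/r^{188}$. Also $\ln N\ge4D\ln r\ge60D$, so $r\le(\ln N)^2$. Theorem 5.5 gives length at least $2^{k-1}$, with $k\ge\sqrt N/(\ln N)^{376}$. ∎

**Corollary 5.7.** *For each $\eta>0$ there is $c>0$ with the following property. For all sufficiently large $n$ and all $q\ge n^{1+\eta}$, some problem (4) with at most $n$ variables, each having at most $q$ values, requires $q^{cn}$ annexations to derive (5).*

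**Proof.** Fix $D\ge100$ so large that the number $\xi$ defined by

$$2\xi=1-\frac{92}D-\frac1{1+\eta}$$

is positive. Take $r=\lfloor q^{1/(2D)}\rfloor$ and $k=\lfloor n/(600D^2)\rfloor$. For large $n$ these parameters are admissible, and

$$(1800D^2/r)^{2D}\le(3600D^2)^{2D}/q\le q^{-\xi},\qquad nr^{184-2D}\le4^Dq^{-2\xi}\le q^{-\xi}.$$

Hence $\rho\le2q^{-\xi k}$, and Theorem 5.5 applies. ∎

The condition $\eta>0$ is necessary. For $q\ge n$, Corollary 4.4(b) gives length at most $m+4N(6q/n)^{2n}$. This is $m+q^{o(n)}$ when $q=n^{1+o(1)}$.

### 5.4. Other building blocks

Two simpler examples complete the picture. The first shows that the linear bound for 0–1 variables does not extend to consecutive integers.

**Theorem 5.8.** *Let $x_1,x_2,x_3$ range over $\{-B,\dots,B\}$, subject to $x_1+x_2+x_3\le1/2$. With the $N=6B$ unit strips, every derivation of $x_1+x_2+x_3\le0$ has length at least $N^2/24$.*

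**Proof.** Put $v_0=x_1+x_2+x_3$. There are $3B^2+3B+1$ feasible points $z$ with $v_0(z)=0$. For such a point, define

$$G_z(P)=\{d:\ v_0(d)>0,\ \ z+\delta d\in\operatorname{int}P\text{ for all sufficiently small }\delta>0\}.$$

For a block, this cone misses at least one of the three planes $d_i=0$. For $\{v_0\}$ it meets all three. Charge $z$ to the first annexation whose result (R) has a cone meeting all three. Let (P) and (Q) be its premises, and $u$ its pivot.

By (1), $G_z(R)\subseteq G_z(P)\cup G_z(Q)$. Both cones on the right are therefore nonempty, and they miss planes $d_i=0$ and $d_j=0$, respectively, with $i\ne j$. In particular, $z$ belongs to (P) and to (Q).

Furthermore, $u(z)=0$ and $u$ is not a multiple of $v_0$. Otherwise (1) would put $G_z(R)$ inside one of the two cones. All points charged to this annexation thus lie on the line $u=v_0=0$. Let $b$ be its direction.

Suppose three points are charged, and let $z$ be the middle one. Every function in $P\cup Q$ is nonnegative at the outer two. If it vanishes at $z$, it therefore vanishes on the line. Hence $G_z(P)$ and $G_z(Q)$ are invariant under adding multiples of $b$.

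Since these cones are nonempty and miss $d_i=0$ and $d_j=0$, we get $b_i=b_j=0$. Together with $v_0(b)=0$, this gives $b=0$, a contradiction. Each annexation is thus charged at most twice, and the length is at least $3B^2/2=N^2/24$. ∎

The second example shows that the subexponential bound depends on the blocks being coordinate strips. Like the argument in [15], it uses different magnitudes for different variables to obtain a propositional proof.

**Theorem 5.9.** *There are systems of building blocks with $H$ half spaces in total, for arbitrarily large $H$, in which some valid inequality requires $2^{\Omega(H)}$ annexations. The feasible set is nonempty and bounded, each block has at most three half spaces, and all coefficients are $0$ or $\pm1$.*

**Proof.** By [6], there are unsatisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses whose resolution refutations have length $2^{\Omega(n)}$. Take such a formula and variables $x_1,\dots,x_n,t\in[-1,1]$. Represent its literals by the functions $\pm x_j$. For each clause introduce the block $\{t-l:\ l\text{ a literal of the clause}\}$.

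The origin is feasible. At a feasible point with $t>0$, the signs of the $x_j$ would satisfy the formula. Hence $t\le0$ is valid.

For $\sigma\in\{\pm1\}^n$, consider the curve $x_j=\sigma_j\delta^j$, $t=\delta^{n+1}$. For small $\delta>0$, the sign of an affine function on this curve is decided by its lowest order term. The function is therefore positive for all $\sigma$, for none, or exactly when one particular $\sigma_j$ has a prescribed value.

It follows that the $\sigma$ whose curves start inside $\operatorname{int}P$ form a subcube, possibly empty. Associate with (P) the clause falsified exactly on this subcube, using a tautology for the empty set. The blocks give the original clauses or tautologies, and $\{t\}$ gives the empty clause.

By (1), the clause of an annexation is a weakening of the clause of one premise, or of the resolvent of the two on the variable that decides the sign of the pivot. A derivation thus yields a resolution refutation with no more steps. ∎

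## 6. Consequences for branch and bound

The main lower bound also applies to a generous form of branch and bound. Consider a finite acyclic network in which each node carries a region $S$. The region at the root contains $K$, and the regions at terminal nodes are disjoint from $K$. Every other node selects consecutive values $a<a'$ of some variable $x_i$. It has two successors, whose regions contain $S\cap\{x_i\le a\}$ and $S\cap\{x_i\ge a'\}$, respectively.

Different nodes may share a successor, so subproblems can be merged. The two successors of a node may also coincide and carry the convex hull of its two pieces. All cuts from that disjunction are then added at the price of one node.

**Corollary 6.1.** *Every such network for problem (4) and inequality (5) has at least $(1/\rho-2n-1)/2$ nonterminal nodes.*

**Proof.** Apply Lemma 4.1(a) to the regions $S\cap K$, working from the terminal nodes to the root. This covers $K$ with two annexations per nonterminal node. Lemma 4.2 completes a derivation in $2n+1$ more steps, and Theorem 5.5 applies. ∎

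The choice of formulation is decisive here. If a 0–1 variable is introduced for each admissible value in (4), the new problem has $O(N)$ variables and constraints. Theorem 4.3 then derives (5) in $O(N)$ annexations. For irregularly spaced values, this reformulation can save a factor $2^{N^{1/2-o(1)}}$ in the number of annexations. For consecutive integers it saves at most a polynomial factor, by Corollary 4.4(a).

Two gaps remain. We have not removed the logarithmic factor from the exponent in Corollary 5.6. For consecutive integers, we have located the worst case only between the orders $N^2$ and $N^5$.

## References

[1] T.M. Apostol, *Introduction to Analytic Number Theory* (Springer, New York, 1976).

[2] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points", *Discrete Applied Mathematics* 89 (1998) 3–44.

[3] E. Balas, J.M. Tama and J. Tind, "Sequential convexification in reverse convex and disjunctive programming", *Mathematical Programming* 44 (1989) 337–350.

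[4] E. Ben-Sasson and A. Wigderson, "Short proofs are narrow – resolution made simple", *Journal of the ACM* 48 (2001) 149–169.

[5] B. Chen, S. Küçükyavuz and S. Sen, "Finite disjunctive programming characterizations for general mixed-integer linear programs", *Operations Research* 59 (2011) 202–210.

[6] V. Chvátal and E. Szemerédi, "Many hard examples for resolution", *Journal of the ACM* 35 (1988) 759–768.

[7] D. Dadush and S. Tiwari, "On the complexity of branching proofs", arXiv:2006.04124.

[8] S. Dash, "Exponential lower bounds on the lengths of some classes of branch-and-cut proofs", *Mathematics of Operations Research* 30 (2005) 678–700.

[9] J.-L. De Carufel, A. Dumitrescu, W. Meulemans, T. Ophelders, C. Pennarun, C.D. Tóth and S. Verdonschot, "Convex polygons in Cartesian products", arXiv:1812.11332.

[10] T. Dillon and N. Varadarajan, "Explicit bounds for the layer number of the grid", arXiv:2302.04244.

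[11] M. Gläser and M.E. Pfetsch, "Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation", arXiv:2308.04320.

[12] F. Glover, "Polyhedral annexation in mixed integer and combinatorial programming", *Mathematical Programming* 9 (1975) 161–188.

[13] A. Haken, "The intractability of resolution", *Theoretical Computer Science* 39 (1985) 297–308.

[14] E.A. Hirsch and A. Kojevnikov, "Several notes on the power of Gomory–Chvátal cuts", *Annals of Pure and Applied Logic* 141 (2006) 429–436.

[15] E.A. Hirsch and D. Sluch, "Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent", arXiv:2612.38111.

[16] J. Krajíček, "Discretely ordered modules as a first-order extension of the cutting planes proof system", *Journal of Symbolic Logic* 63 (1998) 1582–1596.

[17] J.H. Owen and S. Mehrotra, "A disjunctive cutting plane procedure for general mixed-integer linear programs", *Mathematical Programming* 89 (2001) 437–448.

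[18] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

[19] A. Urquhart, "Hard examples for resolution", *Journal of the ACM* 34 (1987) 209–219.
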